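# Noise-Induced Zeno in State-Triggered Affine Hybrid Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear hybrid system with a hyperplane guard has no Zeno trajectories if it is trivially blocking, although an affine bias can create them. We ask which trivially blocking systems are Zeno when white noise enters through the actuators. If the resets are weakly actuated, Zeno has probability zero, whatever the drift. If they are strongly actuated, the deciding quantity is the Lyapunov exponent $\gamma$ of a product of random oblique projections of the reset matrix.

When $\gamma<0$, infinitely many resets occur in finite time with probability tending to one as the initial state approaches the origin. When $\gamma\ge0$, this has probability zero under a generic nondegeneracy condition, which is automatic for full-rank noise. The exponent depends neither on the drift nor on the noise intensity. For a single input, its negativity is a minimum-phase condition on the reset. Consequences for control and exactly solvable examples are given.

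**Keywords:** Hybrid systems, Zeno behavior, Stochastic control, Products of random matrices

## 1 Introduction

Additive white noise is usually harmless in linear control theory. Solutions still exist for all time, and the feedback that solves the linear quadratic regulator is still optimal. This work examines whether even the first of these facts survives state-triggered resets. The underlying deterministic systems are those of Clark [1],

$$\begin{cases}\dot x=Ax+b+Bu, & \lambda^\top x\neq0,\\ x^+=Cx, & \lambda^\top x=0,\end{cases}\tag{1}$$

with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. The guard $\Sigma=\ker\lambda^\top$ always meets its image, so Zeno (infinitely many resets in finite time) cannot be excluded by separating the two. Instead, the system is called *trivially blocking* if

$$\operatorname{rank}\big[\lambda,\ C^\top\lambda,\ \dots,\ (C^\top)^{n-1}\lambda\big]=n.\tag{2}$$

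When $b=0$, $u=0$ and $C$ is invertible, this condition excludes Zeno [1, §3.2]. A bias can bring Zeno back. In the plane, with $v$ a unit vector spanning $\Sigma$, the criterion of [1, §4.1] is $|\varrho(b)|<1$, where

$$\varrho(b)=v^\top\Big[Cv-\frac{\lambda^\top Cv}{\lambda^\top b}\,b\Big].\tag{3}$$

For a different purpose, namely solving the co-state jump condition, [1] calls the resets *weakly actuated* if $\lambda^\top B=0$ and *strongly actuated* otherwise.

Now let the actuators be noisy, with $W$ a standard Brownian motion in $\mathbb R^m$:

$$\begin{cases}dX=(AX+b+Bu)\,dt+B\,dW, & \lambda^\top X\neq0,\\ X^+=CX, & \lambda^\top X=0.\end{cases}\tag{4}$$

Which of these systems are Zeno?

General theories of stochastic hybrid systems take the absence of Zeno as a hypothesis [2, 3], and randomized guards have been proposed as a way of removing it [4]. Sharp criteria are known for particular scale-invariant processes. These include obliquely reflected Brownian motion in a wedge [5], the bouncing Langevin particle [6], and a two-particle Fleming–Viot system [7]. In the last two, scaling reduces the problem to the sign of the expected logarithm of a scalar, and we borrow this idea. In (4), however, the multipliers are matrices, the drift destroys the scaling, and the noise may be degenerate. We know of no earlier criterion for this class.

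The answer can be read off from (3). For strongly actuated resets, the noise acts as though the bias were redrawn after every reset as $B\theta$, with $\theta$ a standard Gaussian vector. Accordingly, define a random linear map of $\Sigma$ and its Lyapunov exponent [8] by

$$Mz=Cz-\frac{\lambda^\top Cz}{\lambda^\top B\theta}\,B\theta,\qquad \gamma=\lim_{k\to\infty}\frac1k\,\mathbb E\log\|M_k\cdots M_1\|,\tag{5}$$

where the $M_k$ are independent copies of $M$. The exponent does not involve $A$ or $b$, and it is unchanged by $B\mapsto\sigma B$. Assuming (2) throughout, we prove the following.

- Weakly actuated systems are almost surely not Zeno, even when the noise-free system is.
- For strongly actuated systems with $\gamma<0$, resets accumulate with probability tending to one near the origin. Bounded controls do not prevent this.
- For nondegenerate strongly actuated systems with $\gamma\geq0$, resets almost surely do not accumulate. Nondegeneracy is generic and holds whenever $B$ is invertible.
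- For one input, $\gamma<0$ exactly when all roots of $\lambda^\top\operatorname{adj}(\chi I-C)B$ lie in the open unit disc. For full-rank noise in the plane, $\gamma<0$ exactly when the reset contracts the guard in the norm $|B^{-1}x|$.

Section 2 sets up the solution concept. Weakly and strongly actuated resets are treated in Sections 3 and 4. Section 5 draws consequences for control, Section 6 contains examples, and Section 7 lists what remains open.

## 2 Preliminaries on Noisy Hybrid Systems

**Assumption 1.** The dimension is $n\ge2$, the matrix $B$ has rank $m\geq1$, condition (2) holds, and the initial state is $x_0\ne0$.

The matrix $C$ need not be invertible, but (2) makes it injective on $\Sigma$. The letters $K$ and $c$ denote positive constants that may change from line to line.

### 2.1 Solutions

**Definition 1** (Flights). Let $w:[0,\infty)\to\mathbb R^m$ be continuous. The *flight* from $x$ at time $t'$ is the solution of

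$$X(t)=x+\int_{t'}^t(AX+b)\,ds+B\big(w(t)-w(t')\big),$$

run until the first $t\ge t'$ with $X(t)\in\Sigma$. Flight $0$ starts from $x_0$ at $t_0=0$. If flight $k-1$ lands at $z_k\in\Sigma$ at time $t_k$, then flight $k$ starts from $Cz_k$ at time $t_k$. Write $\tau_k=t_{k+1}-t_k$ and $\zeta=\sum_k\tau_k$, with $\zeta=\infty$ if some flight never lands.

Flights of length zero correspond to beating. An arc with $\zeta<\infty$ is *Zeno* if infinitely many flights have positive length, and *blocking* otherwise. By (2), $n$ consecutive flights of length zero can only start from the origin. A blocking arc therefore contains a flight of positive length that lands exactly at the origin.

**Lemma 1.** *If $\zeta<\infty$, then the supremum of $|X|$ over flight $k$ tends to zero as $k\to\infty$.*

*Proof.* Let $\epsilon_k$ be $\tau_k$ plus the oscillation of $w$ on $[t_k,t_{k+1}]$, so that $\epsilon_k\to0$. By Gronwall's inequality, $|X-Cz_k|\le K\epsilon_k(1+|z_k|)$ on flight $k$. Hence

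$$z_{k+j}=C^jz_k+o(1)(1+|z_k|),\qquad 0\le j\le n-1.$$

Applying $\lambda^\top$ and using (2) gives $|z_k|=o(1)(1+|z_k|)$. Thus $z_k\to0$, and the Gronwall bound finishes the proof. ∎

### 2.2 Changing the Drift

A control is *admissible* if it is progressively measurable and $\int_0^t|u|^2ds<\infty$ almost surely for every $t$. The solution of (4) is the arc driven by $w=W+\int u$, and its law is denoted by $\mathbb P^u$. Let $\mathcal E_R$ be the event that $\zeta\le R^2$ and every flight stays in $\{|x|<R\}$.

**Lemma 2.** *Let $u$ be admissible.*

1. *If $\{\zeta<\infty\}$ is $\mathbb P^0$-null, then it is $\mathbb P^u$-null. The same holds for blocking. Whether either event is $\mathbb P^0$-null is unaffected by a feedback $(A,b)\mapsto(A+BF,b+Bf)$.*
2. *Suppose that $|u|\le\bar u$ as long as $t\le R^2$ and $|X|<R$. If $\mathcal E$ is $\mathcal E_R$ or its complement, then*
$$\mathbb P^u(\mathcal E)^2\le e^{\bar u^2R^2}\,\mathbb P^0(\mathcal E),\qquad \mathbb P^0(\mathcal E)^2\le e^{\bar u^2R^2}\,\mathbb P^u(\mathcal E).$$

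*Proof.* Switch $u$ off when $\int|u|^2$ reaches $j$, apply Girsanov's theorem, and let $j\to\infty$. This shows that the law of $w$ on $[0,t]$ is absolutely continuous with respect to Wiener measure. Both events in part 1 are countable unions of events determined by $w$ on bounded intervals. The feedback $u=(FX+f)1_{\{t<\zeta\}}$ is admissible by Lemma 1, and it can be undone by another feedback.

For part 2, switch $u$ off once $t>R^2$ or $|X|\ge R$. This does not change whether $\mathcal E_R$ occurs. The Girsanov densities in both directions then have second moments at most $e^{\bar u^2R^2}$, and Cauchy–Schwarz applies. ∎

Each exclusion argument below ends with the following observation.

**Lemma 3.** *Let $(\mathcal F_k)$ be a filtration, and let $\Gamma_1\subset\Gamma_2\subset\cdots$ be events in $\bigvee_k\mathcal F_k$. If $\mathbb P(\Gamma_k\mid\mathcal F_k)\le1/2$ for all large $k$, then every $\Gamma_j$ is null.*

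*Proof.* For large $k$ we have $\mathbb P(\Gamma_j\mid\mathcal F_k)\le1/2$, and the left side converges almost surely to $1_{\Gamma_j}$. ∎

## 3 Weakly Actuated Resets

Suppose that $\lambda^\top B=0$. By (2), there is a least integer $\ell\geq1$ with $\lambda^\top C^\ell B\neq0$. Put $q^\top=\lambda^\top C^\ell$.

A flight of length $\tau$ should leave $q^\top X$ of size about $\sqrt\tau$, and only the drift can remove this displacement. Short flights should therefore be followed by longer ones. The danger is that landing times might select moments at which $q^\top X$ is unusually small. A Kac–Rice estimate (cf. [9]) rules this out.

**Lemma 4.** *Let $u=0$. There are $\delta_0,K>0$ such that, for all $x\in\mathbb R^n$, $0<\delta\le\delta_0$ and $\varepsilon>0$, the length $\tau$ and landing point $z$ of the flight from $x$ satisfy*

$$\mathbb P\big(\delta<\tau\le3\delta,\ |q^\top z|<\varepsilon\sqrt\delta\big)\le K\sqrt\varepsilon .$$

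*Proof.* Let $X$ be the solution from $x$ without resets, and let $y=\lambda^\top X$. The covariances of this Gaussian process do not depend on $x$, and $\operatorname{Var}(q^\top X(t))\sim|B^\top q|^2t$ as $t\to0$. If $\lambda^\top e^{At}B\equiv0$, then $\tau$ is deterministic and the claim is immediate.

Otherwise, $\lambda^\top e^{At}B=t^p\beta^\top+O(t^{p+1})$ with $\beta\ne0$ and $p\ge1$. The process $y$ is $C^1$, and

$$V(t):=\operatorname{Var}y(t)\sim\frac{|\beta|^2t^{2p+1}}{2p+1},\qquad \operatorname{Var}\dot y(t)=O(t^{2p-1}).$$

The covariance of $y(t)$ and $q^\top X(t)$ is $(q^\top B\beta)\,t^{p+1}/(p+1)+O(t^{p+2})$. Their squared correlation is therefore at most

$$\frac{2p+1}{(p+1)^2}+O(t)\le\frac34+O(t).$$

So the conditional variance of $q^\top X(t)$ given $y(t)$ is at least $ct$ for small $t$.

Put $Y=y/\sqrt V$ and $a=\mathbb EY$. Since $Y$ has constant variance, $\dot Y(t)$ is independent of $Y(t)$. It has mean $\dot a(t)$ and variance $O(t^{-2})$. Let $I(t)$ be the indicator of $|q^\top X(t)|<\varepsilon\sqrt\delta$. For $t\in[\delta,3\delta]$, Cauchy–Schwarz gives

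$$\mathbb E\big[|\dot Y(t)|\,I(t)\ \big|\ Y(t)\big]\le K\sqrt\varepsilon\,\big(|\dot a(t)|+1/t\big).$$

On the event in the statement, $Y\neq0$ and $I=1$ just before time $\tau$. Hence $\int_\delta^{3\delta}1_{\{|Y|<\eta\}}|\dot Y|\,I\,dt\ge\eta$ for all small $\eta>0$. By Fatou's lemma, the probability of the event is at most

$$K\sqrt\varepsilon\int_\delta^{3\delta}e^{-a(t)^2/2}\big(|\dot a(t)|+1/t\big)\,dt .$$

The integral is bounded by a constant times the number of intervals on which $a$ is monotone. As $x$ varies, the function

$$2V^{3/2}\dot a=2V\,\mathbb E\dot y-\dot V\,\mathbb Ey$$

stays in a fixed finite-dimensional space of entire functions. By compactness of the unit sphere of that space and Rouché's theorem, its nonzero members have a uniformly bounded number of zeros in $[0,1]$. ∎

**Theorem 5.** *If the resets are weakly actuated, then $\zeta=\infty$ almost surely, for every $A$, $b$, $x_0\neq0$ and admissible control.*

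*Proof.* By Lemma 2, we may take $u=0$. Use the Markov property at rational times and let $\varepsilon\to0$ in Lemma 4. This shows that almost surely no flight of positive length lands at the origin, so blocking is excluded.

If flight $j$ stays in the unit ball, then

$$z_{j+1}=Cz_j+B\big(W(t_{j+1})-W(t_j)\big)+O(\tau_j).$$

Iterate this $\ell$ times and apply $\lambda^\top$. The noise terms vanish by the choice of $\ell$, so

$$|q^\top z_{k+1}|\le K_1(\tau_{k+1}+\dots+\tau_{k+\ell})\tag{6}$$

whenever these $\ell$ flights stay in the unit ball. Call flight $k$ *bad* if $|q^\top z_{k+1}|<2\ell K_1\tau_k$. If it is not bad and (6) holds, then one of the next $\ell$ flights is at least twice as long.

Fix $k_0$ and a small $\delta_1$. Let $\nu$ be the first index $k\ge k_0$ for which flight $k$ is bad, leaves the unit ball, or is longer than $\delta_1$. Let $\delta=2^{-i}\delta_1$. If $k_0\le k\le\nu$ and $\tau_k>\delta$, then repeated doubling forces $\nu\le k+i\ell$. Consequently,

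$$\#\{k_0\le k\le\nu:\ \tau_k>\delta\}\le i\ell+1.\tag{7}$$

On $\{\nu\ge k,\ \tau_k>\delta\}$, apply Lemma 4 at time $t_k+\delta$ with $\varepsilon=8\ell K_1\sqrt\delta$. The conditional probability that flight $k$ is bad and has length in $(2\delta,4\delta]$ is at most $K\delta^{1/4}$. Summing over $k$ with (7), and then over $i\geq2$, gives

$$\mathbb P\big(\nu<\infty,\ \text{flight $\nu$ is bad},\ \tau_\nu\le\delta_1\ \big|\ \mathcal F_{t_{k_0}}\big)\le K\sum_{i\ge2}(i\ell+1)(2^{-i}\delta_1)^{1/4}\le\frac12\tag{8}$$

for $\delta_1$ small enough.

Let $\Gamma_{k_0}$ be the event that all flights from $k_0$ on stay in the unit ball and have length at most $\delta_1$, and that infinitely many have positive length. On $\Gamma_{k_0}$, doubling forces $\nu<\infty$, so the event in (8) occurs. By Lemma 3, every $\Gamma_{k_0}$ is null. By Lemma 1, these events cover all Zeno arcs. ∎

**Remark 1.** The bouncing particle of [6] has noise tangent to its guard and can be Zeno. There the guard is a half-line and the reset preserves the line containing it, so (2) fails.

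## 4 Strongly Actuated Resets

Suppose now that $\lambda^\top B\ne0$. After rescaling $\lambda$ and rotating $W$, we may write $B=[g,G]$ with $\lambda^\top g=1$ and $\lambda^\top G=0$. The block $G$ is absent if $m=1$. Define

$$\mu^\top=\lambda^\top C|_\Sigma,\qquad C_0=C|_\Sigma-g\mu^\top:\Sigma\to\Sigma .$$

Since $C_0z=Cz$ whenever $\mu^\top z=0$, condition (2) says that $(C_0,\mu^\top)$ is observable. The map (5) becomes

$$M=C_0+G\xi\mu^\top,\qquad \xi=-(\theta_2,\dots,\theta_m)^\top/\theta_1 .$$

Here $a^\top\xi$ is Cauchy with scale $|a|$ for every vector $a$. In particular, $\mathbb E\|M\|^{1/2}<\infty$. Write $\Phi_k=M_k\cdots M_1$. By subadditivity, $\gamma=\inf_k\frac1k\mathbb E\log\|\Phi_k\|\in[-\infty,\infty)$.

### 4.1 The Return Map

Call the system *reduced* if $\lambda^\top A=0$ and $\lambda^\top b=0$. The feedback $(A,b)\mapsto(A-g\lambda^\top A,\ b-g\lambda^\top b)$ achieves this and preserves controllability of $(A,B)$. In this subsection the system is reduced and $u=0$.

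Let $\omega$ be a standard Brownian motion in $\mathbb R^m$, and let $T$ be the first time its first coordinate equals $-1$. Given $x$, put $\eta=\lambda^\top x$ and solve

$$Y(t)=x+\eta B\omega(t)+\eta^2\int_0^t(AY+b)\,ds,\qquad 0\le t\le T.\tag{9}$$

Then $\lambda^\top Y=\eta(1+\omega_1)$. By Brownian scaling and symmetry, $Y(t/\eta^2)$ has the law of the flight from $x$. This flight has length $\eta^2T$ and lands at $\psi_\omega(x):=Y(T)$. These formulas hold for either sign of $\eta$, and also for $\eta=0$.

By the strong Markov property, we may therefore realize the landing points as

$$z_{k+1}=\Psi_{\omega_k}(z_k),\qquad \Psi_\omega(z)=\psi_\omega(Cz),$$

with independent $\omega_k$. Each $\Psi_\omega$ is smooth and fixes the origin. Put

$$\Lambda=1+T+\sup_{t\le T}|\omega(t)|.$$

**Lemma 6.** *The derivative $M:=D\Psi_\omega(0)$ has the law in (5). Moreover, $\|M\|\le K\Lambda$ and $\mathbb E\Lambda^{1/4}<\infty$. If $\Lambda|z|\le1$, then the flight from $Cz$ has length at most $K\Lambda|z|^2$, stays in the ball of radius $K\Lambda|z|$, and*

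$$\|D\Psi_\omega(z)-M\|\le K\Lambda|z|,\qquad|\Psi_\omega(z)-Mz|\le K\Lambda|z|^2 .$$

*The length and radius bounds also hold for a flight from $x_0$, with $x_0$ in place of $z$. Any fixed norm may be used.*

*Proof.* The time $T$ has the law of $\theta_1^{-2}$ and is independent of the last $m-1$ coordinates of $\omega$. Hence $\omega(T)$ has the law of $(-1,\xi)$. The moment bound follows from $\mathbb ET^{1/4}<\infty$ and the Burkholder–Davis–Gundy inequality.

If $\Lambda|x|\le K$, then $\eta^2T\le K\Lambda|x|^2\le K$, and Gronwall's inequality gives $|Y|\le K\Lambda|x|$. The derivative $J$ of $Y$ in a unit direction $v$ satisfies

$$J(t)=v+(\lambda^\top v)B\omega(t)+2\eta(\lambda^\top v)\int_0^t(AY+b)\,ds+\eta^2\int_0^tAJ\,ds .$$

The third term is at most $K\Lambda|x|$. Gronwall's inequality then gives $|J|\le K\Lambda$, so the fourth term is at most $K\Lambda^2|x|^2\le K\Lambda|x|$. At $t=T$ and with $v=Cz'$, the first two terms are $C_0z'+G\xi\mu^\top z'$. This proves the derivative bound, and integration gives the last bound. ∎

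Call a step from $z$ *tame* if $\Lambda\le|z|^{-1/2}$, and *wild* otherwise. For $|z|\le1$,

$$\mathbb P(\text{wild})\le K|z|^{1/8},\qquad \tau+|\Psi_\omega(z)-Mz|\le K|z|^{3/2}\ \text{ on a tame step}.\tag{10}$$

A tame flight stays in the ball of radius $K|z|^{1/2}$.

**Lemma 7.** *If $m\ge2$, a flight of positive length almost surely does not land at the origin. If $(A,B)$ is controllable, its landing point has a density on $\Sigma$.*

*Proof.* If $m\geq2$, then given the path $\omega_1$, the vector $Y(T)$ in (9) is Gaussian with nonzero covariance. This proves the first claim.

For the second, fix a rational $t>0$. The reset-free solution $X(t)$ has a density on $\mathbb R^n$. On $\{\tau>t\}$, the landing point is that of a new flight from $X(t)$. For fixed $\omega$ and $\eta$, the map $z\mapsto\psi_\omega(\eta g+z)$ is an affine bijection of $\Sigma$, with linear part $e^{\eta^2TA}$. By Fubini's theorem, the new flight lands in any given null set with probability zero. Take the union over $t$. ∎

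### 4.2 Existence of Zeno Trajectories

**Theorem 8.** *Suppose that the resets are strongly actuated and $\gamma<0$. There is $\alpha>0$ such that*

$$\mathbb P^u(\zeta\le1)\ge\mathbb P^u(\mathcal E_1)\ge1-K|x_0|^\alpha$$

*for every admissible control with $|u|\le\bar u$ while $t\le1$ and $|X|<1$. The constant $K$ depends only on the system and $\bar u$. If $m\ge2$ or $(A,B)$ is controllable, then almost every arc with $\zeta<\infty$ is Zeno rather than blocking.*

*Proof.* By Lemma 2, at the price of halving $\alpha$, we may assume that the system is reduced and $u=0$. The last claim then follows from Lemma 7.

Choose $N$ with $\mathbb E\log\|\Phi_N\|<0$. Since $(t^s-1)/s$ decreases to $\log t$ as $s\downarrow0$, there is $s\in(0,1/8]$ with $\mathbb E\|\Phi_N\|^s<1$. The function

$$U(z)=\sum_{j\ge0}\mathbb E|\Phi_jz|^s$$

is then subadditive, satisfies $|z|^s\le U(z)\le K|z|^s$, and has $\mathbb EU(Mz)=U(z)-|z|^s$. By (10), for a small fixed $r$,

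$$\mathbb E\big[U(\Psi_\omega(z));\ \text{tame}\big]\le U(z)-\tfrac12|z|^s,\qquad|z|\le r .$$

Suppose that $|z_1|\le r$. Let $\nu$ be the first $k$ such that $|z_k|>r$ or step $k-1$ was wild. Put $U_k=U(z_k)$, except that $U_\nu=0$ after a wild step. Then

$$U_{k\wedge\nu}+\tfrac12\sum_{j<k\wedge\nu}|z_j|^s$$

is a nonnegative supermartingale. Hence $\mathbb E\sum_{j<\nu}|z_j|^s\le2U(z_1)$, and the probability of leaving the ball by a tame step is at most $U(z_1)/r^s$. Together with (10), this gives $\mathbb P(\nu<\infty)\le K|z_1|^s$.

On $\{\nu=\infty\}$, these flights stay in the open unit ball, and their total length is at most $K\sum_j|z_j|^s$. By Markov's inequality, the total length is at most $1/2$ outside a further event of probability $K|z_1|^s$.

Finally, flight $0$ is tame with probability at least $1-K|x_0|^{1/8}$. In that case $\tau_0\le K|x_0|^{3/2}$, and the flight stays in the ball of radius $K|x_0|^{1/2}$. Therefore $\mathbb P(\mathcal E_1)\ge1-K|x_0|^{s/2}$. ∎

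### 4.3 Exclusion of Zeno Trajectories

Call $\chi\in\mathbb C$ a *reset zero* if

$$\operatorname{rank}\begin{bmatrix}\chi I-C&B\\ \lambda^\top&0\end{bmatrix}<n+1 .$$

Left null vectors of this matrix correspond, by restriction to $\Sigma$, to left eigenvectors of $C_0$ that annihilate $G$. For $m=1$, the reset zeros are thus the eigenvalues of $C_0$. Taking the determinant shows that they are also the roots of $\lambda^\top\operatorname{adj}(\chi I-C)B$. For $m\ge2$, there are no reset zeros exactly when $(C_0,G)$ is controllable.

**Definition 2** (Nondegeneracy). A strongly actuated system is *nondegenerate* if one of the following holds.

- **(N1)** $m=1$, the pair $(A,B)$ is controllable, and no reset zero lies on the unit circle.
- **(N2)** $m\ge2$, there are no reset zeros, and $\lambda^\top B$ and $\lambda^\top CB$ are linearly independent. The last condition is equivalent to $\mu^\top G\neq0$.

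**Remark 2.** By (2), condition (N2) holds whenever $B$ is invertible. For each $m$, nondegeneracy holds on an open dense set of pairs $(A,B)$. Indeed, for $m=1$ the map $B\mapsto\lambda^\top\operatorname{adj}(\chi I-C)B$ is a bijection onto the polynomials of degree less than $n$. For $m\ge2$, observability makes $C_0$ cyclic, so $(C_0,G)$ is controllable for generic $G$.

To reach the critical case $\gamma=0$, we need a version of $\log|z|$ with exactly constant drift. Its construction from a stationary measure of the transposed matrices is standard [10]. The Cauchy structure lets us prove the required regularity directly.

**Lemma 9.** *Assume (N2). Let $N=2n-3$ and $\Phi=\Phi_N$.*

1. *For unit vectors $f,z\in\Sigma$, the random variable $f^\top\Phi z$ is unbounded, and $\mathbb E|f^\top\Phi z|^{-1/2}\le K$.*
2. *For unit $z$ and $k\geq1$, we have $\mathbb E\log|\Phi_{k+N}z|\ge k\gamma-K$.*
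3. *There is a function $h$ on $\Sigma\setminus\{0\}$ with $h(tz)=h(z)+\log|t|$ such that*
$$\log|z|-K\le h(z)\le\log|z|,\qquad \mathbb Eh(\Phi z)\ge h(z)+N\gamma,$$
*and $|h(z')-h(z)|\le K(|z'-z|/|z|)^{1/4}$ whenever $|z'-z|\le|z|/2$.*

*Proof.* *Part 1.* By controllability and observability, choose $i,j\le n-2$ with $f^\top C_0^iG\ne0$ and $\mu^\top C_0^jz\neq0$. The polynomial $f^\top\Phi z$ is affine in each of $\xi_1,\dots,\xi_N$. Its part that is linear in each of $\xi_{j+1},\dots,\xi_{N-i}$ and free of the others is

$$(f^\top C_0^iG\xi_{N-i})(\mu^\top G\xi_{N-i-1})\cdots(\mu^\top G\xi_{j+1})(\mu^\top C_0^jz)\not\equiv0 .$$

So the polynomial is nonconstant, and hence unbounded. By compactness, it has a coefficient of modulus at least $c$, uniformly in $f$ and $z$.

Cauchy densities whose location $a_0$ and scale $|a|$ satisfy $a_0^2+|a|^2=1$ are uniformly bounded on $[-1/2,1/2]$. By homogeneity,

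$$\mathbb E|a_0+a^\top\xi|^{-1/2}\le K(|a_0|+|a|)^{-1/2}.$$

Integrate out $\xi_N,\dots,\xi_1$ in turn, each time keeping the term that contains the large coefficient. This gives the moment bound.

*Part 2.* Write $\Phi_{k+N}=\Phi'\Phi$, and let $f$ be a top right singular vector of $\Phi'$. Then $f$ is independent of $\Phi$, and $|\Phi'\Phi z|\ge\|\Phi'\|\,|f^\top\Phi z|$. Take logarithms and use part 1.

*Part 3.* By part 1, $\Phi^\top f\ne0$ almost surely for each unit $f$. So $f\mapsto\Phi^\top f/|\Phi^\top f|$ defines a Feller chain on the unit sphere, which has a stationary probability measure $\pi$. For unit $z$, stationarity and Cauchy–Schwarz give

$$\int|f^\top z|^{-1/4}\,d\pi(f)=\int\mathbb E\big[|\Phi^\top f|^{1/4}\,|f^\top\Phi z|^{-1/4}\big]\,d\pi(f)\le K .$$

Define $h(z)=\int\log|f^\top z|\,d\pi(f)$. The two-sided bound on $h$ follows. The Hölder estimate follows from $\log(1+t)\le4t^{1/4}$, applied with $t=|z'-z|/|f^\top z|$ and then with $z$ and $z'$ exchanged.

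Stationarity also gives $\mathbb Eh(\Phi z)=h(z)+\beta$, where $\beta=\int\mathbb E\log|\Phi^\top f|\,d\pi(f)$. Iterating this identity and comparing with part 2 shows that $\beta\ge N\gamma$. ∎

**Theorem 10.** *Suppose that the resets are strongly actuated, the system is nondegenerate, and $\gamma\ge0$. Then $\zeta=\infty$ almost surely, for every $x_0\ne0$ and every admissible control.*

*Proof.* By Lemma 2, assume that the system is reduced and $u=0$. Put

$$\Gamma_k=\{|z_j|\le r\text{ for all }j\ge k\}.$$

By Lemmas 1 and 3, it is enough to find $r>0$ such that $\mathbb P(\Gamma_k\mid z_1,\dots,z_k)\le1/2$ for large $k$. The constants below do not depend on $r$.

**Case (N2).** By Lemma 7, no $z_k$ is zero. Set $s=1/32$ and $D=h(\Phi z)-h(z)$. The law of $D$ depends only on $z/|z|$. By Lemma 9, $\mathbb ED\ge0$, $\mathbb Ee^{|D|/4}\le K$, and $D$ is not almost surely zero. The function $z\mapsto\mathbb E[e^{sD}-1-sD]$ is therefore positive on the unit sphere, and it is lower semicontinuous by Fatou's lemma. Hence $\mathbb Ee^{sD}\ge1+2c$ uniformly in $z$.

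Consider a block of $N$ steps from $z$ to $z'$, with $0<|z|\le r$. Let $\bar\Lambda$ be the product of its $N$ variables $\Lambda$, and let $\Phi$ be the product of its matrices $M$. Call the block *good* if

$$\bar\Lambda\le|z|^{-1/4}\qquad\text{and}\qquad|\Phi z|\ge|z|^{5/4}.$$

By Markov's inequality and Lemma 9, it fails to be good with probability at most $K|z|^{1/16}$. On a good block, and for small $r$, applying Lemma 6 successively to the $N$ steps gives

$$|z'|\le K|z|^{3/4},\qquad|z'-\Phi z|\le K\bar\Lambda^2|z|^2\le K|z|^{1/4}|\Phi z| .$$

Thus $\Delta:=h(z')-h(z)$ satisfies $|\Delta-D|\le K|z|^{1/16}$ on a good block. By Cauchy–Schwarz, the other blocks contribute at most $K|z|^{s}$ to the expectations of $e^{sD}$ and $|D|$. For small $r$, we obtain

$$\mathbb E[e^{s\Delta};\ \text{good}]\ge1+c,\qquad\mathbb E[\Delta;\ \text{good}]\ge-K|z|^s.\tag{11}$$

Let $\bar z_j$ be the chain sampled every $N$ steps, starting with $0<|\bar z_0|\le r$. Let $\nu$ be the first $j$ such that $|\bar z_j|>r$ or block $j-1$ was not good. Put $H_j=e^{sh(\bar z_j)}$, except that $H_\nu=0$ after a block that was not good.

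Then $H_{j\wedge\nu}\le Kr^{3s/4}$. By (11), the conditional expectation of $H_{j+1}-H_j$ is at least $cH_j$ for $j<\nu$. Summing gives

$$\mathbb E\sum_{j<\nu}|\bar z_j|^s\le Kr^{3s/4}.\tag{12}$$

The probability of being stopped by a block that is not good is therefore at most $Kr^{3s/4}$, which is at most $1/2$ for small $r$.

It remains to show that $\nu<\infty$ almost surely. By the second inequality in (11),

$$S_j=\sum_{i<j\wedge\nu}\big(\Delta_i1_{\{\text{block $i$ good}\}}+K|\bar z_i|^s\big)$$

is a submartingale. The $\Delta_i$ telescope, and $h\le0$ on the unit ball. So $S_j\le-h(\bar z_0)+K\sum_{i<\nu}|\bar z_i|^s$, which is integrable by (12). Hence $S_j$ has a finite limit almost surely.

On $\{\nu=\infty\}$, it follows that $h(\bar z_j)$ has a finite limit, while (12) forces $\bar z_j\to0$. These are incompatible. The chain thus leaves the ball with probability at least $1/2$.

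**Case (N1).** Here $M=C_0$ is hyperbolic, and its unstable subspace is nontrivial because $\gamma\geq0$. Split $\Sigma=E^-\oplus E^+$. Choose $\kappa\in(0,1)$ and a norm $|v|=\max(|v^-|,|v^+|)$ with

$$|C_0v^-|\le\kappa|v^-|,\qquad|C_0v^+|\ge\kappa^{-1}|v^+| .$$

Fix $\epsilon>0$ with $\kappa+\epsilon<1<\kappa^{-1}-\epsilon$, and let $\mathcal C=\{|v^+|\ge|v^-|\}$. Whenever $|v'-C_0v|\le\epsilon|v|$, we have

$$\begin{aligned}v\in\mathcal C&\implies v'\in\mathcal C\ \text{ and }\ |v'|\ge(\kappa^{-1}-\epsilon)|v|,\\ v'\notin\mathcal C&\implies|v'|\le(\kappa+\epsilon)|v|.\end{aligned}\tag{13}$$

By (10), these implications apply to tame steps in a small ball of radius $r$. Along a run of such steps, $|z_k|$ decreases geometrically until the chain enters $\mathcal C$, and increases geometrically afterwards. So $\sum|z_k|^{1/8}\le Kr^{1/8}$ along the run. By (10), the probability of a wild step before leaving the ball is at most $Kr^{1/8}\le1/2$.

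Now fix the sequence $(\omega_k)$. Let $\mathcal S$ be the set of starting points whose orbits are always tame and never leave the ball. Take two such orbits $z_k$ and $z'_k$. On the segment between them, Lemma 6 gives $\|D\Psi_{\omega_k}-C_0\|\le Kr^{1/2}\le\epsilon$. Hence (13) applies to the differences $z_k-z_k'$. These differences are bounded, so the initial difference cannot be a nonzero element of $E^+$.

Thus $\mathcal S$ meets each translate of $E^+$ at most once, and it has Lebesgue measure zero. By Fubini's theorem, for almost every starting point the chain stays in the ball forever with probability at most $1/2$.

Finally, one of the first $n$ flights has positive length, and a landing point with a density is almost surely followed by another flight of positive length. By Lemma 7, $z_k$ has a density for all $k\ge n$. This gives the required bound. ∎

### 4.4 Computing the Exponent

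**Proposition 11.** *Suppose that the resets are strongly actuated.*

1. *If $m=1$, then $e^\gamma$ is the largest modulus of a reset zero. In the plane, $e^\gamma=|\varrho(B)|$, with $\varrho$ as in (3).*
2. *If $m=n$, let $\mathcal J$ be the factor by which $C|_\Sigma$ scales $(n-1)$-dimensional volume in the norm $|B^{-1}x|$. Then $\gamma\ge\frac1{n-1}\log\mathcal J$. In the plane, equality holds, and $e^\gamma=|B^{-1}Cv|/|B^{-1}v|$.*

*Proof.* If $m=1$, then $M=C_0$ and part 1 follows. For part 2, choose coordinates with $B=I$. The variable $\det M=\det C_0+\mu^\top\operatorname{adj}(C_0)\xi$ is Cauchy or constant, so

$$\mathbb E\log|\det M|=\tfrac12\log\big((\det C_0)^2+|\operatorname{adj}(C_0)^\top\mu|^2\big)=\tfrac12\log\det(C_0^\top C_0+\mu\mu^\top)=\log\mathcal J .$$

Now use $\|\Phi_k\|^{n-1}\ge|\det\Phi_k|$, which is an equality when $n=2$. ∎

## 5 Consequences for Control

Theorems 5, 8 and 10 combine into a classification.

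**Corollary 12.** *Suppose that the system is weakly actuated, or strongly actuated and nondegenerate. The following are equivalent.*

1. *Zeno has positive probability for some $x_0\neq0$ and some admissible control.*
2. *With $u=0$, the probability of Zeno tends to one as $x_0\to0$.*
3. *The resets are strongly actuated and $\gamma<0$.*

For deterministic affine systems, avoiding Zeno can be expensive over long horizons [1, §6.4], [11]. With noise, it can be expensive for linear systems on a fixed horizon.

**Corollary 13.** *Suppose that the resets are strongly actuated and $\gamma<0$. Every admissible control with $\zeta>1$ almost surely satisfies*

$$\frac12\,\mathbb E\int_0^1|u|^2\,dt\ge\alpha\log\frac1{|x_0|}-K .$$

*Proof.* The left side is at least the relative entropy of the law of $W+\int u$ on $[0,1]$ with respect to Wiener measure [12]. This law is carried by $\{\zeta>1\}$, which has Wiener measure at most $K|x_0|^\alpha$ by Theorem 8. A law carried by a set of measure $p$ has relative entropy at least $\log(1/p)$. ∎

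Stability of the noise-free system offers no protection either.

**Corollary 14.** *Suppose that $m=n$, $\gamma<0$ and $u=0$. Suppose also that some positive-definite $P$ makes $A^\top P+PA$ negative-definite and satisfies $(Cz)^\top P(Cz)\le z^\top Pz$ on $\Sigma$. Then the solution is almost surely Zeno for every $x_0\ne0$.*

*Proof.* The function $x^\top Px$ does not increase at resets, and its Itô drift is at most $-1$ outside some ball $\mathcal B$. On $\{\zeta=\infty\}$, the solution therefore visits $\mathcal B$ at arbitrarily late times.

For the system with $A=0$ and $b=0$, Theorem 8 and Brownian scaling give $R$ such that $\mathbb P(\mathcal E_R)\ge1/2$ from every point of $\mathcal B$. Since $B$ is invertible, the drift $Ax+b$ is a feedback. By Lemma 2, the actual system has $\mathbb P(\mathcal E_R)\ge c$ from every point of $\mathcal B$. The strong Markov property gives $\zeta<\infty$ almost surely, and Theorem 8 excludes blocking. ∎

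## 6 Examples

Below, a noisy system is called Zeno if the equivalent conditions of Corollary 12 hold.

### 6.1 An Expanding Reset

Take $b=0$ and the data of [1, §7.2],

$$A=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad C=\begin{bmatrix}0&0\\2&0\end{bmatrix},\qquad\lambda=e_2 .$$

Without noise or control, resets are $\pi/2$ apart and each one doubles the norm. Let $\sigma,\sigma_1,\sigma_2>0$.

- With $B=\sigma e_1$, the resets are weakly actuated and the system is not Zeno.
- With $B=\sigma e_2$, condition (N1) holds and $\varrho(B)=0$. The system is Zeno, however small $\sigma$ is.
- With $B=\operatorname{diag}(\sigma_1,\sigma_2)$, we have $e^\gamma=2\sigma_1/\sigma_2$. The system is Zeno exactly when $\sigma_2>2\sigma_1$.

### 6.2 First-Order Zeno

Following [1, §4.1], let $A=0$, $b=(b_1,-b_2)^\top$, $\lambda=e_2$ and $Ce_1=ce_2$, where $b_1,b_2,c>0$. Without noise, arcs from the open first quadrant are Zeno exactly when $cb_1<b_2$.

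With $B=\sigma I$, the criterion becomes $c<1$ for every $\sigma>0$, so the bias no longer matters. Arbitrarily weak noise can thus create Zeno or destroy it. With $B=\sigma e_1$, the system is never Zeno.

If instead $A=-I$, $b=0$, $B=\sigma I$ and $0<c<1$, the noise-free system is exponentially stable and resets at most once. By Corollary 14 with $P=I$, the noisy system is almost surely Zeno from every $x_0\ne0$.

### 6.3 A Three-Dimensional System

Let $A$ and $b$ be arbitrary, let $c>0$, and take

$$\lambda=e_1,\qquad B=\sigma[e_1,e_2],\qquad C=c\begin{bmatrix}1&1&0\\0&0&-1\\0&1&0\end{bmatrix}.$$

Conditions (2) and (N2) hold. In the basis $e_2,e_3$ of $\Sigma$,

$$M=c\begin{bmatrix}\xi&-1\\1&0\end{bmatrix}.$$

Up to the factor $c$, this is a transfer matrix of Lloyd's model [13], whose exponent is computed as follows.

The ratio $\rho$ of the first coordinate to the second evolves by $\rho\mapsto\xi-1/\rho$. The centered Cauchy law of scale $\phi=(1+\sqrt5)/2$ is stationary, because $1+1/\phi=\phi$. Each step multiplies the second coordinate by $c\rho$, and $\mathbb E\log|\rho|=\log\phi$.

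For a unit vector $z$ with this stationary ratio, $\mathbb E\log|\Phi_kz|=k\log(c\phi)$. Part 2 of Lemma 9 and the bound $|\Phi_kz|\le\|\Phi_k\|$ then give $\gamma=\log(c\phi)$. The system is Zeno exactly when

$$c<\frac{\sqrt5-1}{2}.$$

## 7 Conclusions and Future Work

For trivially blocking systems, actuator noise replaces the deterministic Zeno criteria by one that does not involve the drift. Weakly actuated systems are never Zeno, and nondegenerate strongly actuated systems are Zeno exactly when $\gamma<0$. Three questions are left open.

1. Theorem 10 does not cover degenerate systems with $\gamma\geq0$. A single input with a reset zero on the unit circle is the first case to examine, since the linearized return map is then neutral in some direction and the drift may matter again.
2. Solutions have been constructed only up to $\zeta$. A linear quadratic Gaussian theory for $\gamma<0$ requires a continuation from the origin, and its existence and uniqueness have not been addressed here.
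3. The exponent $\alpha$ in Theorem 8 is not sharp. Its optimal value would improve the lower bound in Corollary 13 on the energy needed to avoid Zeno.
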